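# How Often the Deleted Estimate Fails for Potential Function Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—A potential function rule estimates the state of an observation by a weighted vote of $n$ labeled observations. If the potential function is unrestricted, the deleted (leave-one-out) estimate of its probability of error can be poor at any prescribed $n$. We ask at how many sample sizes it can be poor for one and the same distribution. It is shown that, for every potential function, dimension, number of states, and distribution, the $k$th largest of the mean-square errors over all sample sizes is less than $9/\sqrt{k}$. At large sample sizes the extremal errors are the Poisson probabilities $j^je^{-j}/j!$, and the worst mean-square error tends to $1/e$. For two states and the usual bounded potential functions, we also give a necessary and sufficient condition for the estimate to fail only finitely often along a growing sample. It reflects the recurrence of random walks in the plane and their transience in space.

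## I. Introduction

Let $Z=(X,\theta)$ and $Z_i=(X_i,\theta_i)$, $i\ge1$, be independent and identically distributed (i.i.d.) in $\mathbb R^d\times\{1,\dots,M\}$, and put $D_n=(Z_1,\dots,Z_n)$. A *potential function* is a nonnegative Borel function $K(x,y,j)$. At the point $x$ it gives state $j$ the vote

$$\sum_{i=1}^n K(x,X_i,j)I_{[\theta_i=j]},$$

and the decision $g(x,D_n)$ is the smallest state whose vote is maximal. With $D_{ni}$ denoting the sample without $Z_i$, the probability of error and its deleted estimate are

$$L_n=P[g(X,D_n)\ne\theta\mid D_n],\qquad L_n^D=\frac1n\sum_{i=1}^nI_{[g(X_i,D_{ni})\ne\theta_i]}.$$

We study $\Delta_n=L_n^D-L_n$ for $n\ge2$.

Let $\rho^*\in[1,\infty]$ be the ratio of the supremum to the infimum of the positive values of $K$. Devroye and Wagner [1], building on Rogers and Wagner [2], proved that for all distributions

$$E\Delta_n^2\le\frac1{2n}+\frac{24\rho^*(M-1)}{\sqrt n}.\tag{1}$$

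For two states, Devroye, Györfi, and Lugosi [3, ch. 24] obtain the same order for bounded kernels of compact support which are bounded away from zero near the origin, with a constant depending on $d$ and the kernel. The general stability inequality behind (1) is developed in [4]–[6], and Nachum *et al.* [7] give a sharp analysis of cross-validation for the unweighted majority vote. On the probabilistic side, Erdős and Hunt [8] and Siegmund-Schultze and von Weizsäcker [9] show that a random walk changes sign at step $n$ with probability $O(n^{-1/2})$. For asymmetric walks the constant must depend on the walk [1, Sec. III].

A version of that last counterexample shows what can go wrong. Put

$$\psi(j)=\frac{j^je^{-j}}{j!}=\max_{\lambda\ge0}\frac{\lambda^je^{-\lambda}}{j!},\qquad j\ge1.$$

This sequence decreases, and $1/(e\sqrt j)\le\psi(j)\le1/\sqrt{2\pi j}$. Let $P[\theta=1]=q=1-P[\theta=2]$, and let $K$ equal $\tau$ for state 1 and one otherwise. Suppose that $b=nq$ is a positive integer and

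$$n-b-1\le\tau b<n-b.\tag{2}$$

If the sample contains exactly $b$ ones, the rule decides 2 and $L_n=q$. Every deleted decision is wrong, however, so $L_n^D=1$. Hence

$$E\Delta_n^2\ge(1-q)^2\binom nb q^b(1-q)^{n-b}=(1-q)^2\frac{\psi(b)\psi(n-b)}{\psi(n)}\ge(1-q)^2\psi(b).\tag{3}$$

Taking $b=1$, we see that no bound tending to zero can hold for all potential functions. But the example is tuned to $n$. How many sample sizes can one potential function and one distribution spoil? Our main result is that the number is bounded by a quantity which depends on neither.

**Theorem 1:** For every $K$, $M$, $d$, and distribution of $(X,\theta)$, and every set $S$ of $k$ integers greater than one,

$$\sum_{n\in S}E\Delta_n^2\le\sum_{j=1}^k\psi(j)+\sum_{n\in S}\frac4{\sqrt n}<9\sqrt k.\tag{4}$$

Conversely, for every $k\ge1$ and $N\ge3$ there are a potential function and a distribution with

$$E\Delta_{jN}^2\ge(1-1/N)^2\psi(j),\qquad1\le j\le k.$$

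Thus $E\Delta_n^2\ge\delta$ for fewer than $81/\delta^2$ values of $n$, although these values can be arbitrarily large. In other words, a bound of the form (1) holds with an absolute constant, and with no condition on $K$, once the sample sizes are listed in order of decreasing error. Letting $N\to\infty$ shows that $\sum_1^k\psi(j)$ cannot be reduced for any $k$.

The same argument determines the worst case at a single sample size.

**Theorem 2:** Fix $M\ge2$, $d\ge1$, and $1\le\rho\le\infty$. Let $m=\lceil(n-1)/(\rho+1)\rceil$, with $m=1$ if $\rho=\infty$. Then

$$(1-m/n)^2\psi(m)\le\sup E\Delta_n^2\le\psi(m)+\frac4{\sqrt n},$$

where the supremum is over all distributions and all $K$ with $\rho^*\le\rho$.

Since $m\le n/2$, the two sides differ by at most $5/\sqrt n$, and both have order $\min\{1,\sqrt{\rho/n}\}$. The factor $\rho^*(M-1)$ in (1) can therefore be replaced by $\sqrt{\rho^*}$, and by nothing of smaller order. For $\rho=\infty$ the supremum tends to $1/e$.

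One may also count the failures that actually occur as one sample grows. Here (1) and (4) are of no help, because the bounds are not summable. Let $M=2$, and assume that for some $c_0,\delta_0>0$,

$$K\le1,\qquad K(x,y,j)\ge c_0\quad\text{whenever }\|x-y\|<\delta_0.\tag{5}$$

Define the signed vote $Y_x$ by $Y_x(y,1)=K(x,y,1)$ and $Y_x(y,2)=-K(x,y,2)$. Call a Borel set $A\subset\mathbb R^d$ *balanced* if $EY_x(Z)=0$ for all $x\in A$. Its *rank* is the dimension of the span in $L^2$ of the random variables $Y_x(Z)$, $x\in A$. Let $r$ be the smallest rank of a balanced set with $P[X\in A]>0$, and put $r=\infty$ if there is no such set of finite rank. By (5), $r\ge1$.

**Theorem 3:** Let $M=2$, assume (5), and fix the distribution of $(X,\theta)$.

1. For every $\epsilon>0$ and every positive integer $k\le r$, $P[|\Delta_n|>\epsilon]=O(n^{-k/2})$.
2. If $r<\infty$, then $\limsup_n n^{r/2}P[\Delta_n>\epsilon]>0$ for some $\epsilon>0$.
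3. If $r\ge3$, then $\Delta_n\to0$ almost surely. If $r\le2$, there is an $\epsilon>0$ such that, almost surely, $\Delta_n>\epsilon$ infinitely often.

For example, let $X$ be uniform on $[0,1]$, let $\theta$ be an independent fair coin, and let $K$ depend only on $u=x-y\in[-1,1]$. Every set is balanced. The window kernel has $r=1$ and the cosine kernel $\cos(\pi u/2)$ has $r=2$, so their deleted estimates fail infinitely often. The very similar kernel $1-u^2$ has $r=3$, and its deleted estimate converges almost surely. Every value of $r$ occurs, since $\cos^l(\pi u/2)$ has $r=l+1$ and $1-|u|$ has $r=\infty$.

For the Gaussian kernel and an arbitrary distribution, continuity and strict positive definiteness make the $Y_x(Z)$ linearly independent for distinct $x$ in the support of $X$. Hence $r=1$ if some atom of $X$ is balanced, and $r=\infty$ otherwise.

## II. Proofs

Three lemmas give Theorems 1 and 2. Let $D_n'$ be $D_n$ with $Z_n$ replaced by an independent copy $Z_n'$, and put

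$$\gamma_n=P[g(X,D_n)\ne g(X,D_n')],$$

$$u_n(j)=P[g(X,D_{n-1})\ne j,\ g(X,D_n)=j].$$

The first lemma is a variant of [1, Lemma 1]. It separates replacement from deletion so that deletion enters with coefficient one.

**Lemma 1:** For $n\ge2$,

$$E\Delta_n^2\le\sum_ju_n(j)+\frac{\gamma_n+\gamma_{n-1}}2+\frac1{2n}.$$

*Proof:* Let $Q=I_{[g(X_n,D_{n-1})\ne\theta_n]}$. Since $\Delta_n$ is symmetric in the observations, $E\Delta_nL_n^D=E\Delta_nQ$. Therefore

$$E\Delta_n^2=E\Delta_n(Q-L_{n-1})+E\Delta_n(L_{n-1}-L_n).$$

The second term is at most $E|L_{n-1}-L_n|\le\sum_ju_n(j)$.

Let $\Delta_n'$ and $Q'$ be computed from $D_n'$. Given $D_{n-1}$, the pairs $(\Delta_n,Q)$ and $(\Delta_n',Q')$ are i.i.d., and $Q$ has mean $L_{n-1}$. The first term thus equals

$$\tfrac12E(\Delta_n-\Delta_n')(Q-Q')\le\tfrac12E|\Delta_n-\Delta_n'|.$$

Replacing $Z_n$ changes $L_n$ by at most $\gamma_n$ in mean absolute value. It changes each of the first $n-1$ indicators in $L_n^D$ with probability at most $\gamma_{n-1}$. Hence $E|\Delta_n-\Delta_n'|\le\gamma_n+\gamma_{n-1}+1/n$. ∎

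The next lemma uses the averaging device of [9, Prop. 1], which goes back to [8] and is also standard for influences of monotone Boolean functions.

**Lemma 2:** If $s$ is a most probable state, then for $n\ge1$,

$$\sum_{j\ne s}u_n(j)\le\frac1{\sqrt n},\qquad\gamma_n\le\frac2{\sqrt n}.$$

*Proof:* It suffices to argue conditionally on $X=x$. Put $f_j(D)=I_{[g(x,D)=j]}$, $w_j=Ef_j(D_n)$, and $p_j=P[\theta_1=j]$. For any bounded $h$ with $Eh(Z_1)=0$, symmetry and Schwarz's inequality give

$$Ef_j(D_n)h(Z_n)=\frac1nEf_j(D_n)\sum_{i=1}^nh(Z_i)\le\sqrt{\frac{w_jEh^2(Z_1)}n}.\tag{6}$$

Adding an observation of state $j$ cannot decrease $f_j$, and adding any other observation cannot increase it. In particular, $u_n(j)=0$ if $p_j=0$. If $0<p_j<1$, take $h(Z_n)=I_{[\theta_n=j]}-p_j$. The left side of (6) is then

$$
\begin{aligned}
&p_j(1-p_j)\big(E\{f_j(D_n)\mid\theta_n=j\}-E\{f_j(D_n)\mid\theta_n\ne j\}\big)\\
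&\qquad\ge p_j(1-p_j)E\{f_j(D_n)-f_j(D_{n-1})\mid\theta_n=j\}=(1-p_j)u_n(j).
\end{aligned}
$$

Consequently

$$u_n(j)\le\sqrt{\frac{w_jp_j}{n(1-p_j)}}.\tag{7}$$

Now $\sum_jw_j=1$, and $\sum_{j\ne s}p_j/(1-p_j)\le1$ because $1-p_j\ge1-p_s=\sum_{i\ne s}p_i$. The first assertion follows by Schwarz's inequality.

For the second, let $W_j$ and $W_j'$ be the contributions of $Z_n$ and $Z_n'$ to the vote for $j$. If $g(x,D_n)=j$ and $g(x,D_n')=i\ne j$, the lead of $j$ over $i$ is strictly larger in $D_n$ than in $D_n'$. Thus $W_j>W_j'$ or $W_i'>W_i$, and by symmetry

$$\gamma_n\le2\sum_jP[f_j(D_n)=1,\ f_j(D_n')=0,\ W_j>W_j'].$$

When $W_j>W_j'$ we have $\theta_n=j$ and $f_j(D_n)\ge f_j(D_n')$. The $j$th probability therefore equals

$$E\big(f_j(D_n)-f_j(D_n')\big)I_{[W_j>W_j']}=Ef_j(D_n)h_j(Z_n),$$

where $h_j(Z_n)=E\{\operatorname{sgn}(W_j-W_j')\mid Z_n\}$ has mean zero. Take a third independent copy $W_j''$. Averaging over which of the three plays the role of $W_j$ gives

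$$
\begin{aligned}
Eh_j^2(Z_n)&=E\operatorname{sgn}(W_j-W_j')\operatorname{sgn}(W_j-W_j'')\\
&=\tfrac13P[W_j,W_j',W_j''\text{ are not all equal}]\le p_j.
\end{aligned}
$$

By (6), $\gamma_n\le2\sum_j\sqrt{w_jp_j/n}\le2/\sqrt n$. ∎

Only changes of decision toward the most probable state remain. We treat them by a monotonicity argument in the spirit of Erdős [10]. The constant $1/e$ also appears, for point probabilities of sums of rare Bernoulli variables, in Fox *et al.* [11].

**Lemma 3:** For every state $s$ and every set $S$ of $k$ integers greater than one,

$$\sum_{n\in S}u_n(s)\le\sum_{j=1}^k\psi(j).$$

If $\rho^*\le\rho$ and $m$ is as in Theorem 2, then also $u_n(s)\le\psi(m)$.

*Proof:* Condition on $X=x$. Call an observation *favorable* if it adds a positive amount to the vote for $s$, and let $p$ be the probability of this. If $p$ is zero or one, then $u_n(s)=0$ for $n\ge2$.

Otherwise, generate the sample from two independent i.i.d. lists, one of favorable and one of unfavorable observations. At each step an independent coin selects the favorable list with probability $p$, and the next unused entry of the selected list is taken. Condition on both lists, so that only the coins are random.

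Let $F(a,b)$ be the indicator that the decision is $s$ when the first $a$ favorable and the first $b$ unfavorable entries are used. Then $F$ is nondecreasing in $a$ and nonincreasing in $b$. Call $(a,b)$ *critical* if $F(a,b)=0$ and $F(a+1,b)=1$. The decision changes to $s$ at step $n$ exactly when the first $n-1$ coins lead to a critical pair and the next observation is favorable. Critical pairs have three properties.

1. Each $b$ belongs to at most one critical pair, by monotonicity in $a$.
2. Each diagonal $a+b=n-1$ contains at most one critical pair. Indeed, if $(a,b)$ is critical, $a'>a$, and $b'<b$, then $F(a',b')\ge F(a+1,b)=1$.
3. A critical pair with $a+b=n-1\ge1$ has $b\ge1$, because $F(a,0)=1$ for $a\ge1$. If $\rho^*\le\rho<\infty$, it has $b\ge m$, because $F(a,b)=1$ for $a>\rho b$.

With $\lambda=(1-p)/p$, the probability of reaching $(a,b)$ and then drawing a favorable observation is

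$$\binom{a+b}bp^{a+1}(1-p)^b=\int_0^\infty\frac{(\lambda t)^be^{-\lambda t}}{b!}\,\frac{t^ae^{-t}}{a!}\,dt\le\psi(b).$$

Thus each $n\in S$ contributes either zero or at most $\psi(b)$ for a positive integer $b$, and different values of $n$ use different values of $b$. Since $\psi$ decreases, both assertions hold given $x$ and the lists. Now take expectations. ∎

*Proof of Theorems 1 and 2:* Let $s$ be a most probable state. By Lemmas 1 and 2,

$$E\Delta_n^2\le u_n(s)+\frac2{\sqrt n}+\frac1{\sqrt{n-1}}+\frac1{2n}\le u_n(s)+\frac4{\sqrt n}.\tag{8}$$

Lemma 3 gives both upper bounds. The last inequality in (4) follows from $\sum_1^k\psi(j)\le\sqrt{2k/\pi}$ and $\sum_{n\in S}n^{-1/2}\le2\sqrt k$.

For the converse in Theorem 1, take $q=1/N$ and $\tau=N-1-1/k$. Then (2) holds with $n=jN$ and $b=j$ for every $j\le k$, and (3) applies.

For Theorem 2, take $b=m$ and $q=m/n$. If $m<n/2$, then $\tau=(n-1-m)/m$ lies in $[1,\rho]$ and satisfies (2). If $m=n/2$, take $\tau=1$, as in [1]. A sample with exactly $m$ ones again has $L_n^D=1$ and $L_n=q$, so (3) still holds. ∎

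For Theorem 3 we need some known facts. Let $T_n$ be a sum of $n$ i.i.d. bounded vectors in $\mathbb R^k$ with mean zero and nonsingular covariance. Let $G$ be the closed group generated by the support of one step, and let $U$ be an open set meeting $G$.

(F1) $\sup_vP[\|T_n-v\|\le1]=O(n^{-k/2})$ (Esseen [12]).

(F2) If $k\le2$, then almost surely $T_n\in U$ infinitely often (Chung and Fuchs [13]).

(F3) $\limsup_n n^{k/2}P[T_n\in U]>0$.

To obtain (F3), let $H$ be the smallest closed group with a coset $u+H$ containing the support of a step. Stone's local limit theorem [14] shows that, for each $\delta>0$, $n^{k/2}P[\|T_n-v_n\|<\delta]$ has positive lower limit along any sequence $n\to\infty$ with bounded $v_n\in nu+H$. Since $H$ spans $\mathbb R^k$, the group $\mathbb R^k/H$ is compact. Hence every point of $G=\overline{\mathbb Zu+H}$ is the limit of such a sequence $v_n$, and (F3) follows.

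We also use the following inequality of Bousquet *et al.* [15].

(F4) Let $\xi_1,\dots,\xi_n$ be functions of $D_n$ with $|\xi_i|\le1$ and $E\{\xi_i\mid D_{ni}\}=0$. Suppose that changing one observation other than $Z_i$ changes $\xi_i$ by at most $\beta$. Then for $p\ge2$,

$$\Big(E\Big|\sum_i\xi_i\Big|^p\Big)^{1/p}\le12\sqrt2\,pn\beta\lceil\log_2n\rceil+4\sqrt{pn}.$$

From now on assume $M=2$ and (5). Let $\mu$ be the distribution of $X$, and put

$$V_n(x)=\sum_{i=1}^nY_x(Z_i),\qquad V_{ni}(x)=V_n(x)-Y_x(Z_i).$$

Let $\ell(1,v)=I_{[v<0]}$ and $\ell(2,v)=I_{[v\ge0]}$. The contribution of a Borel set $C$ to $\Delta_n$ is

$$\Delta_n(C)=\frac1n\sum_iI_{[X_i\in C]}\ell(\theta_i,V_{ni}(X_i))-E\{I_{[X\in C]}\ell(\theta,V_n(X))\mid D_n\}.\tag{9}$$

Call a sequence of events *negligible* if its probabilities are $O(n^{-k})$ for every $k$.

**Lemma 4:** Suppose that $C$ has no balanced subset of positive measure and rank less than $k$. For each $\eta>0$ there is a $c<\infty$ such that, for all $n\ge1$ and $t\ge1$,

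$$P\big[\mu\{x\in C:|V_n(x)|\le t\}>\eta\big]\le c(t/\sqrt n)^k.$$

*Proof:* Given fewer than $k$ points, the balanced $x\in C$ for which $Y_x(Z)$ lies in the span of their signed votes form a null set. By Fubini's theorem, for almost every $\mathbf x=(x_1,\dots,x_k)\in C^k$, either some $Y_{x_i}(Z)$ has nonzero mean, or all have mean zero and are linearly independent. In both cases

$$c(\mathbf x)=\sup_{n\ge1,\ t\ge1}(\sqrt n/t)^k\,P[|V_n(x_i)|\le t,\ 1\le i\le k]$$

is finite. In the first case this follows from Hoeffding's inequality when $t\le\sqrt n$, and larger $t$ contribute at most one. In the second, apply (F1) to $O(t^k)$ unit balls covering $[-t,t]^k$.

Choose $c_1$ so that $\mu^k\{\mathbf x\in C^k:c(\mathbf x)>c_1\}<\eta^k/2$. On the event in the lemma, the tuples with $c(\mathbf x)\le c_1$ and all $|V_n(x_i)|\le t$ have measure exceeding $\eta^k/2$. Their expected measure is at most $c_1(t/\sqrt n)^k$. Apply Markov's inequality. ∎

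**Lemma 5:** If $B$ has no balanced subset of positive measure and finite rank, then the events $|\Delta_n(B)|>\eta$ are negligible for each $\eta>0$.

*Proof:* We smooth the loss, as in [5]. Put $t=n^{1/4}$. Choose functions $0\le\ell^-\le\ell\le\ell^+\le1$ which are $(1/t)$-Lipschitz in $v$ and agree with $\ell$ for $|v|>t$. Define $\Delta_n^\pm$ by (9), with $C=B$ and with $\ell^\pm$ in place of $\ell$. Then

$$\Delta_n^--R_n\le\Delta_n(B)\le\Delta_n^++R_n,\qquad R_n=\mu\{x\in B:|V_n(x)|\le t\}.$$

Lemma 4 applies for every $k$, so the events $R_n>\eta/2$ are negligible. Also, $\Delta_n^\pm$ is within $1/t$ of the average of

$$\xi_i=I_{[X_i\in B]}\ell^\pm(\theta_i,V_{ni}(X_i))-E\{I_{[X\in B]}\ell^\pm(\theta,V_{ni}(X))\mid D_{ni}\}.$$

These satisfy (F4) with $\beta=4/t$. Hence $E|\Delta_n^\pm|^p=O((n^{-1/4}\log n)^p)$ for every $p\ge2$, and Markov's inequality finishes the proof. ∎

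Now let $A$ be balanced and of finite rank. Choose a basis $\phi=(\phi_1,\dots,\phi_k)$ from among its signed votes. Then $\phi(Z)$ is bounded, with mean zero and nonsingular covariance. There is a Borel map $a:A\to\mathbb R^k$ such that, for each $x\in A$,

$$Y_x(Z)=\langle a(x),\phi(Z)\rangle\quad\text{almost surely}.\tag{10}$$

For $z=(x,j)$ with $x\in A$, put $\kappa(z)=\langle a(x),\phi(z)\rangle$. Let $J(z)$ be the interval $[0,\kappa(z))$ if $j=1$ and $[\kappa(z),0)$ if $j=2$. Finally, put

$$T_n=\sum_{i=1}^n\phi(Z_i),\qquad\Phi(v)=P[X\in A,\ \langle a(X),v\rangle\in J(Z)],\qquad H_n(A)=\Phi(T_n).$$

**Lemma 6:** Almost surely on $[X\in A]$, $\kappa(Z)$ lies in $[c_0,1]$ if $\theta=1$ and in $[-1,-c_0]$ if $\theta=2$. Moreover, almost surely,

$$0\le H_n(A)\le\mu\{x\in A:|V_n(x)|\le1\},\tag{11}$$

and the events $|\Delta_n(A)-H_n(A)|>\eta$ are negligible for each $\eta>0$.

*Proof:* Fix $x\in A$. By (5), (10), and continuity of the inner product, $\langle a(x),u\rangle\in[c_0,1]$ at every support point $(y,1,u)$ of $(X,\theta,\phi(Z))$ with $\|x-y\|<\delta_0$. Almost surely $(X,\theta,\phi(Z))$ is itself a support point. Taking $x=y$ proves the first assertion for state 1, and state 2 is treated in the same way.

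By (10) and Fubini's theorem, almost surely $V_n(x)=\langle a(x),T_n\rangle$ for $\mu$-almost all $x\in A$. This gives (11). Likewise, almost surely,

$$V_{ni}(X_i)=\langle a(X_i),T_n\rangle-\kappa(Z_i)\quad\text{whenever }X_i\in A.$$

The first term of (9) is therefore the sample average, at $v=T_n$, of the function

$$z=(x,j)\longmapsto I_{[x\in A]}\,\ell\big(j,\langle a(x),v\rangle-\kappa(z)\big).$$

For each state, these functions are indicators of half-spaces in the variables $(a(x),\kappa(z))$. By the Vapnik–Chervonenkis inequality [16], their sample averages are within $\eta$ of their expectations for all $v$ at once, except with exponentially small probability. By the signs of $\kappa$ found above,

$$\ell(\theta,y-\kappa(Z))-\ell(\theta,y)=I_{[y\in J(Z)]}\quad\text{for all real }y.$$

Subtracting the second term of (9) from the expectation at $v=T_n$ thus leaves exactly $\Phi(T_n)$. ∎

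*Proof of Theorem 3:* If $r=\infty$, part 1 is Lemma 5 with $B=\mathbb R^d$, and part 3 follows from the Borel–Cantelli lemma. Suppose then that $A_0$ is a balanced set of rank $r<\infty$ and positive measure. Let $\epsilon>0$ and $\eta=\epsilon/6$.

Among countable unions of balanced sets of finite rank disjoint from $A_0$, choose one of maximal measure. All but measure $\eta$ of it is covered by a finite subunion $A_1$, which is again balanced and of finite rank. This partitions $\mathbb R^d$ into $A_0$, $A_1$, a set $C$ with $\mu(C)\le\eta$, and a set $B$ to which Lemma 5 applies. By Hoeffding's inequality for the number of $X_i$ in $C$, the events $|\Delta_n(C)|>2\eta$ are negligible. Lemmas 5 and 6 now show that, outside negligible events,

$$|\Delta_n-H_n(A_0)-H_n(A_1)|\le5\epsilon/6.\tag{12}$$

Part 1 follows from (11), (12), and Lemma 4 applied to $\mathbb R^d$ with $t=1$. If $r\ge3$, part 1 with $k=3$ and the Borel–Cantelli lemma give almost sure convergence.

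For the remaining assertions, let $a$, $\Phi$, $T_n$, and the group $G\subset\mathbb R^r$ be those belonging to $A_0$. We claim that there are an $\epsilon>0$ and an open set $U$ meeting $G$ such that

$$\Phi\ge2\epsilon\quad\text{on }U\cap G.\tag{13}$$

Two cases occur.

1) Suppose that $G$ is discrete. It suffices to find one $v\in G$ with $\Phi(v)>0$. If $P[X\in A_0,\theta=1]>0$, take $v=0$. Otherwise, since $G$ is countable, some $v\in G$ has $P[X\in A_0,\theta=2,\phi(Z)=v]>0$. On this event $\langle a(X),v\rangle=\kappa(Z)\in J(Z)$.

2) Suppose that $G$ is not discrete. Being closed, it contains a line $\mathbb Rw$ with $w\ne0$. The set $\{x\in A_0:\langle a(x),w\rangle=0\}$ has rank less than $r$, so it is null. Define $\Phi^\circ\le\Phi$ by using the interior of $J(Z)$. Then

$$\int_{-\infty}^\infty\Phi^\circ(\lambda w)\,d\lambda=E\Big\{I_{[X\in A_0]}\frac{|\kappa(Z)|}{|\langle a(X),w\rangle|}\Big\}>0,$$

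so $\Phi^\circ(v)>0$ for some $v\in G$. By Fatou's lemma $\Phi^\circ$ is lower semicontinuous, and (13) follows.

Use this $\epsilon$ in (12). Since $H_n(A_1)\ge0$ and $T_n\in G$ almost surely, $T_n\in U$ implies $\Delta_n>\epsilon$ outside negligible events. Part 2 now follows from (F3). Almost surely only finitely many of the negligible events occur, so (F2) gives the assertion for $r\le2$. ∎

## III. Remarks

Lemma 3 contains a sharp inequality for arbitrary random walks. Let the $X_i$ be real, let $\theta_i=2$ exactly when $X_i>0$, and take $K(x,y,j)=|y|$. For any set $S$ of $k$ integers greater than one,

$$\sum_{n\in S}P\Big[\sum_1^{n-1}X_i\le0<\sum_1^nX_i\Big]\le\sum_{j=1}^k\frac{j^je^{-j}}{j!}.$$

No symmetry, moment, or support condition is needed. In the example used for Theorem 1, the term with $n=jN$ is at least $(1-1/N)\psi(j)$, so the right side is best possible for every $k$.

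Exceptional sample sizes require a dominant state. If no state has probability above $1-q$, then (7) and (8) give $E\Delta_n^2\le(4+q^{-1/2})/\sqrt n$ for every $K$. They can also be avoided by randomization. If one first discards a number of observations chosen uniformly from $\{0,\dots,k-1\}$, where $k<n$, then by (4) the deleted estimate for the resulting rule has mean-square error at most $\sqrt{2/(\pi k)}+4/\sqrt{n-k+1}$.

When $d$ is unrestricted, the constants $\psi(j)$ are already approached by the Gaussian kernel $e^{-\|x-y\|^2}$. In the example of Section I, put $X=0$ if $\theta=1$. If $\theta=2$, let $X$ be $\sqrt{\ln\tau}$ times a uniformly chosen coordinate vector. As $d\to\infty$, the coordinate vectors drawn are distinct with probability tending to one. The potential between observations of states $i$ and $j$ is then $c_ic_j$, with $c_1=1$ and $c_2=1/\tau$, so the decisions are those of the example.

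Theorem 1 needs the same $K$ at every sample size. With $q=1/N$ and $\tau=n-2$ allowed to vary, the example has mean-square error bounded away from zero for all $N\le n\le2N$. We have not determined the analog of Theorem 3 for more than two states or for unbounded potential functions.
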